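# On the Complexity of the Solution Selected by the Decomposition Method for Support Vector Machines

Claude

*Autonomous unpublished manuscript*

***Abstract*—The decomposition method of SVM$^{\text{light}}$ is known to approach the optimal set of the support vector machine (SVM) problem. We show that computing the solution it selects is EXP-complete, although an optimal solution can be found in polynomial time. For every even working set size, and every property of integers $C$ that can be decided in $O(C)$ steps, there is one fixed training set on which a given coordinate of the limit is of order $C$ if the penalty parameter $C$ has the property, and is bounded otherwise. Hence, with no complexity assumption, no Turing machine estimates the limit in time $O(C/\log^2 C)$, while the method itself needs $O(C)$ iterations. At any fixed stopping tolerance, the label that the returned classifier gives to a test point is also EXP-complete, even for positive definite Gaussian kernel matrices of fixed size. With inexact steps and inexact pair selection, the problem is PSPACE-hard.**

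***Index Terms*—Computational complexity, decomposition methods, implicit bias, support vector machines (SVMs).**

## I. Introduction

Let $x_1,\dots,x_l$ be training vectors with labels $y_i\in\{1,-1\}$, and let $K$ be a kernel. An SVM is trained by solving

$$\min\ f(\alpha)=\tfrac12\alpha^TQ\alpha-e^T\alpha,\qquad 0\le\alpha_i\le C,\quad y^T\alpha=0, \tag{1}$$

where $Q_{ij}=y_iy_jK(x_i,x_j)$ and $e=(1,\dots,1)^T$. Write $F_i=y_i\nabla f(\alpha)_i$. Following Lin [1], call $i$ a *top* candidate if its bounds allow $y_i\alpha_i$ to decrease, and a *bottom* candidate if they allow it to increase. A feasible point is optimal exactly when

$$\Delta(\alpha)=\max_{\text{top}}F_i-\min_{\text{bottom}}F_i\le0 .$$

We study the method of Joachims [2] with an even working set size $q$ and a tolerance $\tau\ge0$. For $q=2$ it is sequential minimal optimization (SMO) with the maximal violating pair.

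*Algorithm I.1—Decomposition Method:*

1) Set $\alpha^1=0$ and $k=1$.
2) If $\Delta(\alpha^k)\le\tau$, stop.
3) Sort the indexes by decreasing $F_i$. Starting from $B=\emptyset$, add to $B$ the first unused top candidate and the last unused bottom candidate, as long as the former precedes the latter and $|B|<q$.
4) Obtain $\alpha^{k+1}$ by solving (1) with the variables outside $B$ fixed. Increase $k$ and return to Step 2).

The *output* is the last iterate, or the limit of the iterates if the algorithm never stops. The classifier is the sign of

$$D(x)=\sum_iy_i\alpha_iK(x_i,x)+b,\qquad b=-\tfrac12\Big(\max_{\text{top}}F_i+\min_{\text{bottom}}F_i\Big).$$

Since $\Delta(0)=2$, only $\tau<2$ is of interest. At $\alpha=0$ all members of a class are tied. We assume that this first tie is resolved by their positions, as in any deterministic sort. Later ties may be resolved arbitrarily. Arithmetic is exact except in Section V-B.

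Lin [1] proved that every limit point is optimal under the following condition.

*Assumption I.2:* All principal submatrices of $Q$ of order at most $q$ have eigenvalues at least $\sigma>0$.

Later work removed this condition for $q=2$ [3], established finite termination for $\tau>0$ [4], [5], and gave a linear rate for positive definite nondegenerate problems [6]. Iteration bounds for other selection rules appear in [7], [8]. These results do not say *which* point is returned. The optimum need not be unique [9]. Even when it is, many different classifiers pass the stopping test.

There are reasons to hope for a simple answer. For fixed data and large $C$, problem (1) has optimal solutions that are affine in $C$ [10]. Long runs often repeat a few working sets, which suggests that they can be skipped over [11]. Also, several first-order methods select the solution that minimizes an explicit regularizer, although for coordinate descent the obvious candidate is known to fail [12].

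We prove that no efficiently computable answer exists. Let $L$ be any set of integers for which membership of $N$ can be decided in $O(N)$ steps, for example the primes. We construct a *fixed* training set, satisfying Assumption I.2, and an index $i$ such that for all large integers $C$ and all $\tau\in[0,2)$ the output satisfies

$$\alpha_i\ge C/(2q)\ \text{ if } C\in L,\qquad \alpha_i=O(1)\ \text{ if } C\notin L .$$

A perturbation of order $1/C$ makes $Q$ positive definite and transfers the answer to the label of a test point. Both prediction problems are complete for EXP, the class of problems solvable in exponential time.

The closest earlier result is by Chatziafratis, Roughgarden and Wang [13], who showed that online gradient descent for soft-margin SVMs can encode polynomial-space computations. PSPACE-completeness is also known for the outcome of the simplex method [14], [15] and of the $k$-means method [16]. Those theorems exclude fast prediction if $\mathrm P\ne\mathrm{PSPACE}$, and their instances grow with the computation. Here the number of variables is constant and the lower bound is unconditional. Up to a factor $\log^2C$, it equals the number of iterations of the method.

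The proof faces two main obstacles.

1) A constant number of variables of size $C$ holds only $O(\log C)$ bits at ordinary resolution. The memory must therefore lie in low-order digits. These must remain exact while steps of constant size pass through the same variables.
2) The answer must survive until the end of the run, including final iterations whose working sets we cannot control.

Section II bounds how far those final iterations can move. Section III outlines the construction, and Section IV proves the main theorems. Section V treats Gaussian kernels and inexact implementations. Section VI concludes.

## II. The Distance Traveled by the Iterates

In this section Assumption I.2 holds. We use [1, Lemma IV.2], which states that

$$f(\alpha^k)-f(\alpha^{k+1})\ge\tfrac\sigma2\|\alpha^{k+1}-\alpha^k\|^2. \tag{2}$$

Let $f^*$ be the optimal value and $h_k=f(\alpha^k)-f^*$. Throughout the paper, $\kappa$ denotes a constant that may change from line to line and never depends on $C$ or $\tau$. The first lemma is a quantitative form of the counting argument of [1].

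*Lemma II.1:* Suppose that $\Delta\ge t>0$ at $\alpha^k,\dots,\alpha^{k+l^2}$. Then the polygon through these points has length at least $t/(8l\|Q\|)$.

*Proof:* Otherwise each $F_i$ stays within $\eta=t/(8l)$ of its value at $\alpha^k$. Cut the sorted list at $\alpha^k$ into clusters at all gaps larger than $2\eta$. The order between clusters is then the same at all these iterates, and values in one cluster differ by at most $2l\eta<t$.

At each iterate, let $I_1$ be the highest cluster with a top candidate and $I_2$ the lowest with a bottom candidate. Since $\Delta\ge t$, $I_1$ is strictly above $I_2$. No index above $I_1$ or below $I_2$ is selected. Thus $I_1$ never rises and $I_2$ never falls.

Let $n_1$ count the top candidates in $I_1$, and $n_2$ the bottom candidates in $I_2$. We claim that $n_1+n_2$ decreases in an iteration that changes neither cluster. By optimality of the subproblem, after the iteration either $B\cap I_1$ has no top candidate or $B\cap I_2$ has no bottom candidate. By symmetry, assume the first. Then $n_1$ decreases. If $n_2$ increased, some index of $I_2$ would have been selected as a top candidate. All top candidates of $I_1$ would then belong to $B$, and $I_1$ would change. This proves the claim.

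The pair $(I_1,I_2)$ takes at most $l$ values, and $1\le n_1+n_2\le l$. So there are at most $l^2$ iterates, a contradiction. ■

*Lemma II.2:*

a) If $\tau>0$, the algorithm stops within $\kappa(1+h_k/\tau^2)$ iterations after $\alpha^k$, and these have total length at most $\kappa(\sqrt{h_k}+h_k/\tau)$. Here $\kappa$ is polynomial in $l$, $\|Q\|$ and $1/\sigma$.

b) Let $\tau\ge0$. If $h_k\le M$ and $(\alpha^k)^TQ\alpha^k\le M$, the total length of the later iterations is bounded by a constant that depends only on $Q,y,q$ and $M$. In particular, the output is well defined.

*Proof:* Divide the iterations into blocks of $l^2$. Consider a block of length $\Lambda$ in which $f-f^*$ falls from $h$ to $h'$. By (2),

$$\Lambda^2\le(2l^2/\sigma)(h-h'). \tag{3}$$

If the algorithm does not stop in this block, let $t>\tau$ be the least value of $\Delta$ in it. Lemma II.1 and (3) give

$$h-h'\ge t^2/\kappa,\qquad \Lambda\le\kappa(h-h')/t. \tag{4}$$

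Summing (4), and using (3) for the last block, proves a).

For b), let $\alpha$ be a later iterate, $h=f(\alpha)-f^*$, and $\alpha^*$ the nearest optimum. Put $\delta=\alpha-\alpha^*$. Both terms of $h=\frac12\delta^TQ\delta+\nabla f(\alpha^*)^T\delta$ are nonnegative. The same identity at $\alpha^k$ bounds $(\alpha^*)^TQ\alpha^*$ in terms of $M$. Therefore

$$\|Q\delta\|\le\kappa\sqrt h,\qquad |e^T\delta|=|(\alpha^*)^TQ\delta-\nabla f(\alpha^*)^T\delta|\le\kappa\sqrt h .$$

Every feasible point with the same values of $Q\alpha$ and $e^T\alpha$ as $\alpha^*$ is optimal. Hoffman's theorem [17] bounds the distance to a nonempty polyhedron by a multiple of the violation of its constraints. The multiple does not depend on the right-hand sides, so it does not depend on $C$. Hence $\|\delta\|_1\le\kappa\sqrt h$. By convexity,

$$h\le\sum_iF_iy_i\delta_i\le\tfrac12\Delta(\alpha)\|\delta\|_1,$$

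so $\Delta(\alpha)\ge\sqrt h/\kappa$ when $h>0$.

It follows that each block, except possibly the last, satisfies $\Lambda\le\kappa(\sqrt h-\sqrt{h'})$. Use (4) if $h'\ge h/2$, and (3) otherwise. These bounds telescope. ■

Since $h_1\le lC$, a fixed training set needs $O(C)$ iterations at a fixed positive tolerance.

We also need a fact about projections. Its unperturbed case is contained in work of Güntürk and Thao [18]. Let $P_\psi$ be the orthogonal projection onto $\psi^\perp$.

*Lemma II.3:* Let $\Psi$ be a finite set of nonzero vectors. If $\delta_{k+1}=P_{\psi_k}\delta_k+\epsilon_k$ with $\psi_k\in\Psi$, then

$$\sum_k\|\delta_{k+1}-\delta_k\|\le\kappa\Big(\|\delta_0\|+\sum_k\|\epsilon_k\|\Big),$$

where $\kappa$ depends only on $\Psi$.

*Proof:* By linearity it suffices to treat finite sequences with all $\epsilon_k=0$. Let $V$ be the span of the vectors used. We may assume $\delta_0\in V$. We show by induction on $\dim V$ that the length is at most $\kappa$ times the square root of the decrease in $\|\delta\|^2$.

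Cut the sequence into phases, ending each as soon as its vectors span $V$. The induction hypothesis, applied to all but the last step, gives the bound for each phase. The starting point $\delta$ of a complete phase lies within the length of that phase from each hyperplane used. Their normals span $V$, so $\|\delta\|$ is at most $\kappa$ times that length. Thus every complete phase reduces $\|\delta\|^2$ by a fixed fraction, and the total length is at most $\kappa\|\delta_0\|$. The first phase is complete, so the total decrease is at least $\|\delta_0\|^2/\kappa$. ■

## III. Outline of the Construction

The weight vector of the SVM will have a coarse part and a fine part.

The coarse part records the position of a few tokens in a finite Petri net. Most training examples are transitions of the net. An example has the largest violation when its transition is enabled, and optimizing its variable fires the transition. The variables count firings, so $\Theta(C)$ firings fit inside the box.

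The fine part holds the stacks of a machine. It is changed by pairs of orthogonal examples of the form $(\psi,u)$ and $(\psi,-u)$. Their two large steps cancel exactly in the fine part and leave only a projection. The fine part shrinks exponentially, but it remains readable: we make two transitions exactly tied in the coarse part, and the fine part decides which finishes first.

The run has four stages.

1) A transition called the *timer* is fired until its variable reaches $C$. This tells the machine the value of $C$.
2) The machine performs its computation.
3) It enters one of two idle loops, according to the answer. It stays there until a second transition, the *clock*, is nearly at its bound.
4) The algorithm finishes in a way that we do not control.

Outside the first stage, every cycle of the program decreases $f$ in the same proportion to its use of the clock. Both idle loops therefore lead to within $O(1)$ of the optimal value. By Lemma II.2, the last stage is too short to erase the answer.

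## IV. Hardness Proofs

Fix an even $q$ and a set $L$ of positive integers. Assume that a multitape Turing machine, given $N$ in binary, decides whether $N\in L$ in $O(N)$ steps.

### A. Stacks

We store a stack as a point of a Cantor set, as in [19]. Its operations must be products of projections along linearly independent vectors. Let $\theta=25/169$. For each stack take a copy of $R^6$ and the unit vectors

$$u_j=\frac{12e_j+5e_5}{13}\ \ (j=1,2,3),\quad u_4=\frac{12e_4+5e_6}{13},\quad u_5=e_5,\quad u_6=e_6 .$$

The indexes $j$ are called *nodes*. To *relax* node $j$ is to replace the current vector $d$ by $P_{u_j}d$. A stack with digits $b_0,b_1,\ldots\in\{1,3\}$, all but finitely many equal to 3, is stored as a positive multiple of

$$d=\Big(X,\ \frac1{1-\theta},\ \frac{-1}{1-\theta},\ 2,\ 0,\ 0\Big),\qquad X=\sum_ib_i\theta^i. \tag{5}$$

We have $X<2$ if $b_0=1$, and $X>2$ if $b_0=3$.

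*Lemma IV.1:* Pushing a digit and popping a known digit can each be done by a fixed sequence of relaxations. In every relaxation used, $u_j^Td\ne0$.

*Proof:* Suppose $d_5=d_6=0$. For $j\le3$, let $S_j$ relax $j$ and then 5. Let $S_4$ relax 4 and then 6. The only effect of $S_j$ is to multiply $d_j$ by $\theta$, and both inner products are nonzero multiples of $d_j$.

For $k=2,3$, let $T_k$ relax $k$, 1 and 5 in this order. Its effect is

$$d_k\leftarrow\theta d_k,\qquad d_1\leftarrow\theta\big(d_1+(1-\theta)d_k\big),$$

with old values on the right. The three inner products are nonzero multiples of $d_k$, $d_1-\theta d_k$ and $d_1+(1-\theta)d_k$.

Thus $S_1$, $S_2S_3S_4$, $T_2S_3S_4$ and $T_3S_2S_4$ preserve the form (5) up to a positive factor. They replace $X$ by $\theta X$, $X/\theta$, $X+1$ and $X-1$, respectively. A push multiplies by $\theta$ and adds the digit, and a pop reverses this. Every stack has $X>1/(1-\theta)$, so all intermediate values of $X$ exceed $\theta/(1-\theta)$. Hence no inner product vanishes. ■

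### B. The Program

The *devices* are the nodes of all stacks, the timer and the clock. A program is a finite directed graph with the following instructions at its vertices.

- *Skip* does nothing.
- *Call* $j$ uses device $j$ once. If $j$ is a node, it is relaxed.
- *Try* uses the timer if it has been used fewer than $C$ times, and otherwise takes a second edge, the exit.
- *Sync* relaxes nodes 1 and 4 of a stack.
- *Race* does the same, and branches according to which of $|u_1^Td|$ and $|u_4^Td|$ was smaller.

To read a top digit, execute sync, call 5, call 6, race, and then on each branch call 5, call 6 and $S_2^2S_3^2$. This multiplies $d$ by $\theta^2$ and compares $X$ with 2. All inner products are nonzero. Races occur only in this sequence.

Let $R>q$ be a perfect square to be chosen, and for now let $C=RN$. The program starts in a *counting loop*. This is a simple cycle consisting of a try, $R-1$ calls of the timer, and a push of the digit 1. All stacks initially contain only threes, so at the exit the first stack holds $N$ in unary.

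The exit leads, through a skip with no other incoming edge, to the *second part*. This part converts $N$ to binary and decides whether $N\in L$, using two stacks for each tape. We pad each of its edges with $q$ skips. It ends in one of two idle loops, accepting or rejecting, each a cycle of $q$ skips. Finally, we insert calls of the clock on every edge of the second part, including the idle loops:

$$1\text{ after a skip},\qquad 4\text{ after a call of a node},\qquad 7\text{ after a sync or a race}. \tag{6}$$

Every undirected cycle of the resulting graph has more than $q$ edges.

Before an idle loop is entered, each instruction and each device other than the timer is used at most $\kappa_0N$ times, where $\kappa_0$ does not depend on $R$. Choose $R\ge20\kappa_0$.

### C. The Training Set

We turn the program into a net. Each instruction has a place $p$ and its own auxiliary places, written $g$, $g^-$, $g_1^+$ and $g_4^+$ as needed. Each device has places $\mathrm{in}_j$ and $\mathrm{out}_j$. We add 20 isolated places. With $p'$ and $p''$ denoting successor instructions, the transitions $I_t\to O_t$ are as follows.

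| | Transitions |
|---|---|
| device $j$ | $\{\mathrm{in}_j\}\to\{\mathrm{out}_j\}$ |
| skip | $\{p\}\to\{p'\}$ |
| call $j$ | $\{p\}\to\{g,\mathrm{in}_j\}$, $\ \{g,\mathrm{out}_j\}\to\{p'\}$ |
| try | as for a call of the timer, and $\{g,\mathrm{in}_{\rm timer}\}\to\{p''\}$ |
| sync | $\{p\}\to\{g,\mathrm{in}_1\}$, $\ \{g\}\to\{g^-,\mathrm{in}_4\}$, $\ \{g^-,\mathrm{out}_1,\mathrm{out}_4\}\to\{p'\}$ |
| race | $\{p\}\to\{g,\mathrm{in}_1,\mathrm{in}_4\}$, $\ \{g,\mathrm{out}_1\}\to\{g_1^+\}$, $\ \{g_1^+,\mathrm{out}_4\}\to\{p'\}$, $\ \{g,\mathrm{out}_4\}\to\{g_4^+\}$, $\ \{g_4^+,\mathrm{out}_1\}\to\{p''\}$ |

A marking $m$ assigns a number in $[0,1]$ to each place. The initial marking $m^0$ is 1 at the try instruction and 0 elsewhere. The *defect* of $t$ is $\sum_{p\in I_t}(1-m_p)+\sum_{p\in O_t}m_p$. A transition of defect zero is *enabled*. Firing it adds $\phi_t=1_{O_t}-1_{I_t}$ to $m$. Put $k_t=|I_t|+|O_t|\le4$.

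Let $z_p=0.51$ at the places $g_j^+$. Let $z_p=0.49$ at the places $g^-$ and at the exit place $p''$ of the try. Let $z_p=0.5$ elsewhere. Define

$$\beta_t=|O_t|-\phi_t^Tz,\qquad \psi_t=\phi_t/\beta_t,\qquad \lambda_t=k_t/\beta_t .$$

Then

$$1-\psi_t^T(m-z)=\lambda_t\Big(1-\frac{\text{defect of }t}{k_t}\Big). \tag{7}$$

All $\lambda_t$ lie in $[1.98,2.03]$. Devices have $\beta_t=1$ and $\lambda_t=2$. A transition into a place $g_j^+$ has $\lambda_t>2.01$ and is called *fast*. A transition into $g^-$ or into the exit place has $\lambda_t<1.99$ and is called *slow*.

Let $\xi\ge0$ and $\mu>0$ be rational, and put $\omega=(1,1,\xi)$. Let $d^0$ be $\mu$ times the direct sum of the vectors (5) for the initial stacks. We define vectors with three blocks of coordinates:

$$\begin{aligned}
v_t&=(\psi_t,\ \xi e_t,\ 0) &&\text{if $t$ is not a node},\\
v_{j\pm}&=(\psi_j,\ \xi e_j,\ \pm u_j\otimes\omega) &&\text{if $j$ is a node},\\
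v_0&=\Big(\frac{m^0-z}{\|m^0-z\|^2},\ \xi e_0,\ d^0\otimes\omega\Big).
\end{aligned} \tag{8}$$

The middle block has one coordinate for each transition and one for $v_0$. We call $v_{j+}$ and $v_{j-}$ the *halves* of node $j$.

The training set consists of $q$ copies of (8) in mutually orthogonal subspaces, with the linear kernel. Half of the copies have label $1$ and half have label $-1$. We order the examples so that the first working set consists of the copies of $v_0$. In the first positive copy, we *mark* one skip transition of each idle loop.

Within a copy, denote the variables by $a_i$, and put

$$w=\sum_ia_iv_i,\qquad r_i=1-v_i^Tw .$$

*Lemma IV.2:* Suppose that all copies have the same variables, $a_i<C$ and $r_i>0$. Suppose also that $r_i>r_j$ for all $j\ne i$ with $a_j<C$, and that $r_i>-r_j$ for all $j$. Then $\Delta=2r_i$, and the iteration replaces $a_i$ by $\min(C,\,a_i+r_i/\|v_i\|^2)$ in every copy.

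*Proof:* We have $F=r_j$ in a negative copy and $F=-r_j$ in a positive one. So the first $q/2$ top candidates are the negative copies of $i$, and the last $q/2$ bottom candidates are its positive copies. Without its equality constraint, the subproblem separates into $q$ identical problems. Their solutions together satisfy that constraint. ■

The same update formula holds for $v_0$ in the first iteration.

### D. The Run

*Lemma IV.3:* There are $\mu,\xi_0>0$ with the following property. Let $N$ be large, $C=RN$, $0\le\xi\le\xi_0/C$ and $\tau<2$. Then Algorithm I.1 reaches an iterate at which all copies agree and

$$\|w\|\le\kappa,\qquad a_{\rm timer}=C,\qquad a_{\rm clock}\ge C-q-2 .$$

At this iterate, the marked variable of the loop that the program enters is at least $3C/(4q)-\kappa$, and the other marked variable is zero.

*Proof:* Call a quantity *small* if it is $O(\mu+\xi_0)$ uniformly in $N$. For a node, put $a_j=a_{j+}+a_{j-}$. We prove by induction that the iterations execute the program, and that between instructions the following hold.

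- The first block of $w$ is $m-z+\delta$, where $m$ is the current marking and $\delta$ is small.
- The third block is $d\otimes\omega$, where $d$ is obtained from $a_0d^0$ *exactly* by the relaxations executed so far. In particular, $d$ is small.
- For every transition, $a_t$ differs by a small amount from $\beta_t$ times its number of firings.

The middle block is always small because $\xi C\le\xi_0$. The first iteration sets $a_0=1/\|v_0\|^2$, which establishes the three statements.

*Step 1: the effect of a node.* Put $\nu=2+\xi^2$. The halves of a node are orthogonal, and each has squared norm $2\nu$. Their residuals are

$$r_{j\pm}=\rho_j\mp\nu\,u_j^Td,\qquad \rho_j=1-(\psi_j,\xi e_j,0)^Tw. \tag{9}$$

Suppose both halves are updated, and only examples orthogonal to them are updated in between. The two steps have sum $\rho_j/\nu$ and difference $-u_j^Td$. Hence $d$ becomes exactly $P_{u_j}d$, and $\rho_j$ becomes exactly zero. The first two blocks change as they would for a single example $(\psi_j,\xi e_j,0)$.

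When $j$ is enabled, each step is $1/2$ up to a small error. Between the two steps we regard $\mathrm{in}_j$ and $\mathrm{out}_j$ as holding $1/2$ each. The remaining half keeps its residual. The residuals of other nodes receive a term of size at most $5/13$ plus a small error, because $|u_j^Tu_{j'}|\le5/13$ for $j'\ne j$.

*Step 2: the selection.* Up to small errors, (7) gives the following bounds.

- An enabled transition, or the remaining half of a node, has residual $\lambda_t\ge1.98$.
- Any other transition that is not a node has defect at least $1/2$. Its residual lies in $[0,1.78]$.
- Any other half of a node has residual in $[-0.4,1.4]$.
- We have $|r_0|<1/2$, since $\|m-m^0\|_1\le4$ and there are more than 20 places.

So only examples of the first kind compete. Once they are strictly ordered, Lemma IV.2 applies, and $\Delta>2$ prevents stopping. The two halves of a node are never tied, because $u_j^Td\ne0$. This settles skips and calls.

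In a sync, both halves of node 1 precede the slow transition. In a try, the timer precedes the slow exit transition unless $a_{\rm timer}=C$.

Now consider a race. We claim that $\rho_1=\rho_4$ exactly when its two nodes become enabled. The preceding sync set $\rho_1=0$. It then set $\rho_4=0$ without changing $\rho_1$. By the table and (8), every example updated since then has the same inner product with $(\psi_1,\xi e_1,0)$ as with $(\psi_4,\xi e_4,0)$. This proves the claim.

The four halves in the race are mutually orthogonal. Suppose $|u_1^Td|>|u_4^Td|$. By (9), one half of node 1 is selected first, followed by both halves of node 4. The fast transition $\{g,\mathrm{out}_4\}\to\{g_4^+\}$ is now enabled and is selected next. It is orthogonal to both halves of node 1. The remaining half of node 1 follows, and the token moves to $p''$. The other case is symmetric. So the correct branch is taken, and Step 1 applies to both nodes. By orthogonality, the result is the same as if the halves of each node had been consecutive.

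*Step 3: the errors.* A complete firing of $t$ that meets no bound increases $a_t$ by

$$s=\frac{\lambda_t-\psi_t^T\delta-\xi^2a_t}{\|\psi_t\|^2+\xi^2}.$$

Since $\lambda_t/\|\psi_t\|^2=\beta_t$, the new error is

$$\delta'=\delta+(s-\beta_t)\psi_t=P_{\psi_t}\delta+O(\xi^2C). \tag{10}$$

There are $O(C)$ firings. By Lemma II.3, the sum of $|s-\beta_t|$ over all of them is small. This preserves the first and third statements.

*Step 4: the bounds.* All steps are positive. The first $C-1$ uses of the timer meet no bound. The next one either ends at $C$, shortened by at most a small amount, or leaves a small gap. In the second case, the final try selects the timer once more and closes the gap. Either way, (10) receives one additional small error. The exit is then taken, and the timer stays at $C$.

By the choice of $R$, all other variables are below $C/4$ when the idle loop is entered. Up to a small total error, each lap adds $q$ to the clock, 1 to the marked variable, and at most $3/2$ to each other variable of the loop. The latter variables start at zero, so they stay below $C$. Take the last lap after which the clock has been used at most $C-1$ times. The iterate at its end has the stated properties. ■

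*Lemma IV.4:*

a) For $\xi=0$, Assumption I.2 holds. For $\xi>0$, $Q$ is positive definite.

b) The iterate of Lemma IV.3 satisfies $f-f^*\le\kappa$.

*Proof:* Consider a linear relation among the vectors (8). An isolated place shows that $v_0$ has coefficient zero. The $u_j$ are independent, so the two halves of each node have equal coefficients. If $\xi>0$, the middle block now forces all coefficients to vanish.

If $\xi=0$, the relation has the form $\sum_tn_t\phi_t=0$. Assign to each edge of the program the coefficient of its last transition. Reading the relation at the auxiliary places and at the places $\mathrm{out}_j$ shows that $n_t$ is the sum of the values of the edges whose execution fires $t$. Reading it at the instruction places shows that the edge values form a signed circulation. A nonzero circulation contains an undirected cycle, and so involves more than $q$ examples. This proves a).

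For b), give each edge the weight $\sum|O_t|$, summed over the transitions it fires. This weight is 1 for a skip, 4 for a call, and 7 for a sync or a race. The exit edge is a bridge, so any circulation vanishes on it.

The counting loop is a simple cycle, of total weight $\Gamma$, say. It contributes $(\Gamma/R)\,n_{\rm timer}$ to $\sum_tn_t|O_t|$. By (6), an edge of weight $\gamma$ in the second part is followed by $\gamma$ calls of the clock, of total weight $4\gamma$. So the second part contributes $5n_{\rm clock}$. Every relation $\sum_tn_t\phi_t=0$ therefore satisfies

$$\sum_tn_t\beta_t=\sum_tn_t|O_t|=\frac\Gamma R\,n_{\rm timer}+5\,n_{\rm clock}. \tag{11}$$

Put $c_{\rm timer}=\Gamma/R$, $c_{\rm clock}=5$, and $c_i=0$ otherwise. By (11), the vector $(1-c_i)_i$ is orthogonal to every linear relation among the first blocks of the $v_i$. So there is a fixed vector $\pi$, supported in the first block, with $v_i^T\pi=1-c_i$ for all $i$. The objective of one copy is then

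$$\tfrac12\|w\|^2-\sum_ia_i=\tfrac12\|w-\pi\|^2+\sum_ic_i(C-a_i)-\tfrac12\|\pi\|^2-C\sum_ic_i .$$

The first two terms are nonnegative on the box, and the last two do not depend on the variables. At the iterate of Lemma IV.3 the first two are bounded. Summing over the copies proves b). ■

### E. The Main Theorems

*Theorem IV.5:* Let $q$ be even, and let membership of $N$ in $L$ be decidable in $O(N)$ steps. There are a rational training set whose linear kernel satisfies Assumption I.2, an index $i$, and a constant $\kappa$ with the following property. For every integer $C\ge\kappa$ and every $\tau\in[0,2)$, the output of Algorithm I.1 satisfies

$$\alpha_i\ge\frac C{2q}\ \text{ if }C\in L,\qquad \alpha_i\le\kappa\ \text{ if }C\notin L .$$

*Proof:* Take $\xi=0$, and let $i$ be the marked example of the accepting loop. At the iterate of Lemma IV.3, both $\alpha^TQ\alpha=q\|w\|^2$ and $f-f^*$ are bounded independently of $N$. By Lemma II.2b), the rest of the run has bounded length. This gives the two estimates, according to whether $N\in L$, for $C=RN$.

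Now multiply all training vectors by the integer $\sqrt R$ and divide $C$ by $R$. This divides every iterate by $R$ and leaves every gradient unchanged. The new penalty parameter is $N$. ■

*Theorem IV.6:* Under the same hypotheses, there are fixed rational vectors $x_i'$, $x_i''$ and $\hat x$, fixed labels, and a constant $\kappa$ with the following property. Let $\tau\in(0,2)$, and let $C\ge\kappa/\tau$ be an integer. For the training vectors $x_i=x_i'+x_i''/C$ and the linear kernel, $Q$ is positive definite, and the returned classifier satisfies

$$D(\hat x)\ge1\ \text{ if }C\in L,\qquad D(\hat x)\le-1\ \text{ if }C\notin L .$$

*Proof:* Again begin with $C=RN$, and take $\xi=\xi_0/C$. The vectors (8) are affine in $1/C$. As $N$ grows, $Q$ tends to its value at $\xi=0$, so $\sigma$ stays bounded away from zero by Lemma IV.4a).

By Lemmas IV.4b) and II.2a), the run after the iterate of Lemma IV.3 has length at most $\kappa/\tau$. If $C\tau$ is large enough, the two marked variables of the output differ by at least $C/(2q)$. The accepting one is the larger exactly when $N\in L$.

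Let $W=\sum_iy_i\alpha_ix_i$, and let $W^*$ be its value at the optimum. Since $\|W-W^*\|^2\le2(f-f^*)$, the vector $W$ stays bounded after that iterate. So do the $F_i$, and hence $|b|\le\kappa$.

Let $\hat x$ have entries $A$ and $-A$ in the middle coordinates of the accepting and rejecting marked examples, and zero elsewhere. Then $W^T\hat x$ has the required sign and has absolute value at least $A\xi_0/(2q)$. Choose the constant $A$ large, and rescale as in Theorem IV.5. ■

*Corollary IV.7:* Fix an even $q$. All numbers are given in binary.

a) There are a training set and an index $i$ such that it is EXP-complete to decide, given $C$, whether the output has $\alpha_i>C/(4q)$. This holds for every fixed $\tau\in[0,2)$ and integer inputs $C$.

b) There are a training set and an index $i$ such that no multitape Turing machine, given $C$, computes an integer within $C/(8q)$ of the output $\alpha_i$ in time $O(C/\log^2C)$.

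c) Fix a rational $\tau\in(0,2)$. Given a rational instance of (1) satisfying Assumption I.2, and rational kernel values for a test point $\hat x$, it is EXP-complete to decide whether $D(\hat x)>0$. This remains true for a fixed $l$ and positive definite $Q$.

*Proof:* Identify a string of length $n$ with the integer obtained by putting a 1 in front of it. Time $O(N)$ then means time $O(2^n)$. By padding, some EXP-complete language is decidable in this time. By the time hierarchy theorem [20], some language decidable in this time is not decidable in time $O(2^n/n^2)$. Finitely many exceptional inputs affect neither property. Theorem IV.5 now gives a) and b), and Theorem IV.6 gives the hardness in c).

For membership in c), run the algorithm. The numbers $C$, $\|Q\|$ and $1/\sigma$ are at most exponential in the input length. By Lemma II.2a), so is the number of iterations. Each iteration applies an affine map, determined by its working set and active bounds, whose rational coefficients have polynomial size. So the iterates have at most exponentially many bits. ■

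## V. Extensions

### A. The Gaussian Kernel

*Theorem V.1:* Corollary IV.7c) remains true if the given kernel values must have the form $\exp(-\|\tilde x_i-\tilde x_j\|^2)$ for distinct Euclidean points, one of which is the test point.

*Proof:* Take the instance of Theorem IV.6. Give $\hat x$ one more coordinate, equal to 1, which is zero for the training vectors. This does not change $D(\hat x)$. Write $x_{l+1}=\hat x$.

The coefficients of a linear combination of these $l+1$ vectors can be recovered from the new coordinate, then the middle blocks, and then the third blocks. This recovery map has norm $O(C)$. So the Gram matrix has eigenvalues at least $1/(\kappa C^2)$. Put $E_{ij}=\|x_i-x_j\|^2$. For every $\zeta$ whose entries sum to zero,

$$\zeta^TE\zeta\le-2\|\zeta\|^2/(\kappa C^2).$$

Set $\tilde K_{ij}=1-\gamma E_{ij}$, where $\gamma=\gamma_0/C^2$ and $\gamma_0>0$ is a small rational constant. Since $-\log\tilde K_{ij}=\gamma E_{ij}+O(\gamma^2)$, the matrix $(-\log\tilde K_{ij})$ is also negative definite on such $\zeta$. Its diagonal is zero. By Schoenberg's criterion [21], it is the matrix of squared distances of affinely independent points. Thus $\tilde K$ is a Gaussian kernel matrix.

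Use $\tilde K$ with the bound $C/(2\gamma)$, and substitute $\tilde\alpha=\alpha/(2\gamma)$. Because $y^T\alpha=0$, the objective is multiplied by $1/(2\gamma)$, and all $F_i$ are shifted by a common number. The working sets and the stopping test are unchanged. In $D(\hat x)$ the shift is canceled by $b$. ■

### B. Inexact Implementations

The races of Section IV compare numbers that may agree in $\Theta(C)$ digits. If $l$ may grow, such comparisons can be avoided, and polynomial space can still be simulated.

Let $q=2$. Call a run *$p$-accurate* if it starts from zero with the prescribed first pair and obeys these rules.

- Each later pair of a top candidate $i$ and a bottom candidate $j$ has $F_i-F_j\ge0.9\Delta$.
- The unconstrained optimal step for the pair is computed with relative error at most $2^{-p}$ and then truncated at the bounds.
- The run may stop whenever $\Delta<2$, and must stop if $\Delta\le\tau$.

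*Theorem V.2:* Fix $\tau\in(0,2)$ and a language in PSPACE. From a string one can compute, in polynomial time, linearly independent rational training vectors, their labels, a bound $C$, a test point $\hat x$, and a polynomially bounded $p$ with the following property. Every $p$-accurate run that stops has $D(\hat x)\ge1$ if the string is in the language, and $D(\hat x)\le-1$ otherwise.

*Proof:* Omit the stacks and the counting loop, and take $z=1/2$ at every place. Store each bit of the tape in a place $c$, as is usual for Petri nets [22]. The two transitions $\{p_0,c\}\to\{p_1\}$ and $\{p_0\}\to\{p_2,c\}$ flip this bit and branch on its old value. With the state and head position held in the program, polynomially many such instructions simulate the machine. Put the input in $m^0$.

Add the padding and the idle loops as before. After each edge insert as many calls of the clock as its weight. Add isolated places until they are at least half of all places, so that $|r_0|\le1$ up to the errors below.

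In (7), the enabled transition has value 2 and all others have values in $[0,4/3]$. The two copies of the enabled transition therefore have violation near 4, and every other pair has violation at most about $10/3$. As $10/3<0.9\cdot4$, the correct pair is chosen.

Take $C$ to be a power of two and $\xi=2^{-p}\le(lC)^{-4}$. Each step now adds $O(2^{-p}+\xi^2C)$ to (10), and the first step has error $O(l\,2^{-p})$. Projections do not increase norms. So over $O(lC)$ steps, both $\delta$ and the total error in the variables are $O((lC)^{-2})$. The conclusion of Lemma IV.3 follows, without the timer and with $\|w\|$ polynomially bounded, once $C$ is a large multiple of the running time of the program.

The bit places only impose further conditions on linear relations, so (11) still holds without its timer term. By Cramer's rule, $\pi$ can be chosen of at most exponential size. The remaining gap is thus at most an exponential $H$ that does not depend on $C$.

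Each later step of size $s$ decreases $f$ by at least $\tau s/4$. So no variable moves by more than $4H/\tau$. Choose $C$ much larger than this, and choose $\hat x$ as in Theorem IV.6 with an exponentially large $A$. ■

In particular, predicting the label is PSPACE-complete for every terminating implementation that has this accuracy and works in polynomial space.

## VI. Conclusion and Discussion

The theorem of [1] says that the decomposition method converges to the optimal set. We have shown that it is intractable to say where in that set it ends. Any principle that selects an optimum in polynomial time, such as minimum norm, misses the limit by $\Omega(C)$ for infinitely many $C$ on one fixed training set. Likewise, a scheme that skips over repeated working sets and reproduces the output cannot always run in time $O(C/\log^2C)$.

These statements concern the output of this method. They do not make SVM training hard, and a faster method is free to return a different solution. In Theorem IV.5 all optimal solutions have the same weight vector, so the hardness lies in its expansion in support vectors. The effect on predictions in Theorem IV.6 needs a positive tolerance.

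The exponential-time bounds use exact arithmetic and specially built data. Under rounding we have proved PSPACE-hardness, with a growing number of examples. We do not know whether hardness survives a random perturbation of the training vectors of inverse polynomial size.
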